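# Exploiting the Shape of the Regularizer in Working Set Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study working set methods for minimizing a convex regularizer plus a sum of convex piecewise terms, where each subproblem agrees with the objective on a ball of radius $r$. For a strongly convex regularizer, the main theorem of Johnson and Guestrin gives $O((R/r)^{2/3})$ iterations, where $R$ is the radius of a sublevel set $\mathcal K$. We replace this radius by $\sigma_k$, the largest error in approximating a point of $\mathcal K$ by $k$ coordinates. Let $D$ be the smallest $k$ with $\sigma_k\le rk^{3/2}$. Assuming only that $\mathcal K$ is bounded, our algorithm halves the suboptimality gap in $O(D\log(2+R/r))$ iterations. For every regularizer that is invariant under sign changes, we prove that deterministic methods need $\Omega(D)$ iterations. In high dimension we obtain matching bounds without logarithms for several common regularizers. For the $\ell_1$ norm and the elastic net, the exponent $2/3$ drops to $1/2$. Our bounds count exactly solved subproblems, and we do not know how to compute the algorithm's ball centers efficiently in full generality.

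## 1 Introduction

Many learning problems minimize a regularizer $\psi$ plus a large number of piecewise linear terms, such as hinge losses or constraints. On a small ball most of these terms are linear, and together they collapse into one linear function. A *working set* method keeps only the remaining terms in each subproblem. Small balls make subproblems cheap, so it matters how many subproblems a given radius requires.

Johnson and Guestrin [1] gave a general answer when $\psi$ is $\gamma$-strongly convex. With a ball of radius $r$, their Theorem 3.2 bounds the suboptimality gap by
$$\Delta_t\le\Delta_{t-1}+\tfrac\gamma2r^2-\tfrac32\left(\gamma r^2\Delta_{t-1}^2\right)^{1/3},$$
provided that the ball's center is chosen with advance knowledge of the next backtracking step. This amounts to $O((R/r)^{2/3})$ iterations, where $R=\sqrt{2\Delta_0/\gamma}$. The same order was known for constrained problems [2], and a later algorithm avoids the advance knowledge by using capsules instead of balls [3]. For minimization with a ball oracle over a Euclidean ball, the exponent $2/3$ is optimal up to logarithmic factors [4].

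These results summarize $\psi$ by one number. They treat an elastic net like a ridge penalty, and the working set bounds do not cover an $\ell_1$ penalty at all. Yet such regularizers confine the solution to a set much smaller than a Euclidean ball.

We show that working set methods can exploit this, and we determine by how much. We first prove that each subproblem either reduces the objective or yields a cutting plane whose depth is much larger than $r$. We then bound the number of such cuts for an arbitrary convex set, using a log-determinant functional of martingales in the set. The resulting algorithm needs neither strong convexity nor knowledge of future steps. Its iteration count is governed by how well the points of a sublevel set can be approximated by sparse vectors.

The lower bound holds for each sign-invariant regularizer separately, in every dimension. For each such regularizer, our results determine the deterministic minimax cost of halving the gap up to one logarithmic factor.

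## 2 Piecewise optimization framework

We consider
$$\underset{\mathbf x\in\mathbb R^n}{\text{minimize}}\ f(\mathbf x):=\psi(\mathbf x)+\sum_{i=1}^m\phi_i(\mathbf x),\tag{P}$$
where $\psi$ and all $\phi_i$ are proper, closed and convex. Infinite values are allowed, so constraints are included. Norms and balls are Euclidean unless marked otherwise. We write $C$ for absolute constants.

As in [1], we start from a point $\mathbf y_0\in\operatorname{dom}f$ and a closed convex lower bound $f_0\le f$ with minimizer $\mathbf x_0$. For nonnegative terms one may take $f_0=\psi$. Define
$$\Delta_0:=f(\mathbf y_0)-f_0(\mathbf x_0),\qquad \mathcal K:=\{\mathbf x:f_0(\mathbf x)\le f(\mathbf y_0)\},\qquad R:=\max_{\mathbf x\in\mathcal K}\|\mathbf x-\mathbf x_0\|.$$
Our only assumption is that $\mathcal K$ is bounded. Then $\mathcal K$ contains a minimizer $\mathbf x^\star$ of $f$. If $f_0$ is $\gamma$-strongly convex, then $R\le\sqrt{2\Delta_0/\gamma}$.

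Given a ball $\mathcal S$ of radius $r$, the *working set* consists of the terms that are not affine on $\mathcal S$. Replacing every other term by the affine function with which it agrees on $\mathcal S$ gives a simplified objective $f'$. By convexity,
$$f'\le f\ \text{ everywhere},\qquad f'=f\ \text{ on }\mathcal S.\tag{1}$$

To describe the shape of $\mathcal K$, fix any orthonormal basis. Let $\sigma_k(\mathbf x)$ be the norm of $\mathbf x$ after deleting its $k$ coordinates of largest magnitude. Set
$$\sigma_k:=\max_{\mathbf x\in\mathcal K}\sigma_k(\mathbf x-\mathbf x_0),\qquad D:=\min\{k\ge1:\sigma_k\le rk^{3/2}\},\qquad \Lambda:=1+\ln(1+2R/r).$$
Using only $\sigma_k\le R$ gives $D\le1+(R/r)^{2/3}$, which is the rate of [1]. Using only $\sigma_n=0$ gives $D\le n$. Often $D$ is far below both bounds.

## 3 Theoretical results

### 3.1 A mechanism for obtaining progress or deep cuts

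Let $\mathbf y$ be the current iterate, $\ell$ a target value, and $\mathbf x$ a guess for a point that attains the target. We center the ball a fraction $\alpha$ of the way from $\mathbf y$ to $\mathbf x$.

**Lemma 3.1** (Progress or a deep cut; proven in Appendix A). *Let $\mathbf y\in\operatorname{dom}f$, $\mathbf x\in\mathbb R^n$, $\ell\in\mathbb R$ and $\alpha\in(0,1]$. Let $f'$ be the simplified objective for the ball of radius $r$ around $\mathbf c:=(1-\alpha)\mathbf y+\alpha\mathbf x$. Consider the subproblem*
$$\mathbf z:=\operatorname{argmin}\{\|\mathbf u-\mathbf c\|:f'(\mathbf u)\le(1-\alpha)f(\mathbf y)+\alpha\ell\}.\tag{2}$$

1. *If (2) is infeasible, then no $\mathbf v$ satisfies $f(\mathbf v)\le\ell$.*
2. *If $\|\mathbf z-\mathbf c\|\le r$, then $f(\mathbf z)-\ell\le(1-\alpha)(f(\mathbf y)-\ell)$.*
3. *Otherwise, let $\mathbf a:=(\mathbf z-\mathbf c)/\|\mathbf z-\mathbf c\|$. Every $\mathbf v$ with $f(\mathbf v)\le\ell$ satisfies $\langle\mathbf a,\mathbf v-\mathbf x\rangle\ge r/\alpha$.*

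In the third case the guess is wrong by a margin $\rho=r/\alpha$. We therefore want guesses that can be wrong by this margin only a few times.

Let $\mathcal P$ be a nonempty bounded convex set. A *martingale in $\mathcal P$* is a martingale $X_0,\dots,X_J$ on a finite probability space, with values in $\mathcal P$ and with $X_0$ constant. Its quadratic variation and value are
$$[X]:=\sum_{t=1}^J(X_t-X_{t-1})(X_t-X_{t-1})^\top,\qquad \operatorname{val}_\rho(X):=\mathbb E\ln\det\left(I+[X]/\rho^2\right).$$
The *capacity* $\Gamma_\rho(\mathcal P)$ is the supremum of $\operatorname{val}_\rho(X)$ over all martingales in $\mathcal P$. A *$\rho$-center* of $\mathcal P$ is the starting point of any martingale in $\mathcal P$ whose value is at least $\Gamma_\rho(\mathcal P)-10^{-3}$.

Since $\ln\det(I+A)\le\operatorname{tr}A$ for $A\succeq0$, we have $0\le\Gamma_\rho(\mathcal K)\le R^2/\rho^2$. In particular, centers exist.

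**Lemma 3.2** (Deep cuts reduce capacity; proven in Appendix B). *Let $\mathbf x$ be a $\rho$-center of $\mathcal P$ and let $\|\mathbf a\|=1$. If $\mathcal P':=\{\mathbf v\in\mathcal P:\langle\mathbf a,\mathbf v-\mathbf x\rangle\ge\rho\}$ is nonempty, then*
$$\Gamma_\rho(\mathcal P')\le\Gamma_\rho(\mathcal P)-\tfrac1{500}.$$

The cut may point in any direction. Nevertheless, the capacity can be bounded one coordinate at a time.

**Lemma 3.3** (Capacity and sparse approximation; proven in Appendix C). *For all $\rho\ge r$ and all integers $k\ge1$,*
$$\Gamma_\rho(\mathcal K)\le C\Lambda\left(k+\Lambda^2\sigma_k^2/\rho^2\right).$$

### 3.2 Piecewise working set algorithm

Algorithm 1 maintains an iterate $\mathbf y$ and a lower bound $L\le f(\mathbf x^\star)$. Its suboptimality gap is $f(\mathbf y)-L$. One *iteration* is one solution of (2).

---

**Algorithm 1** Working sets with deep cuts

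**input** radius $r$ and integer $N\ge1$

**initialize** $\mathbf y\leftarrow\mathbf y_0$, $\ L\leftarrow f_0(\mathbf x_0)$, $\ \alpha\leftarrow1/N$, $\ \rho\leftarrow rN$

**for** each phase **do**

1. Set $\ell\leftarrow\frac12(f(\mathbf y)+L)$ and $\mathcal P\leftarrow\mathcal K$.
2. Repeat until $\mathcal P=\emptyset$ or $\mathbf y$ has been updated $N$ times in this phase:
   - *Form subproblem:* let $\mathbf x$ be a $\rho$-center of $\mathcal P$, and let $\mathbf c\leftarrow(1-\alpha)\mathbf y+\alpha\mathbf x$.
   - *Solve subproblem:* compute $\mathbf z$ from (2).
   - *Update:* according to the case of Lemma 3.1, set (1) $\mathcal P\leftarrow\emptyset$, (2) $\mathbf y\leftarrow\mathbf z$, or (3) $\mathcal P\leftarrow\{\mathbf v\in\mathcal P:\langle\mathbf a,\mathbf v-\mathbf x\rangle\ge\rho\}$.
3. If $\mathcal P=\emptyset$, set $L\leftarrow\ell$.

---

**Theorem 3.4** (Convergence progress; proven in Appendix D). *Suppose that $\mathcal K$ is bounded. After $j$ phases of Algorithm 1,*
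$$f(\mathbf y)-f(\mathbf x^\star)\le f(\mathbf y)-L\le0.7^{\,j}\Delta_0 .$$
*Each phase takes at most $N+500\,\Gamma_{rN}(\mathcal K)+1$ iterations. For $N=\lceil\Lambda D\rceil$, this is at most $C\Lambda D$.*

Two phases halve the gap. The choice $N=\lceil(R/r)^{2/3}\rceil$ gives phases of length $O(1+(R/r)^{2/3})$, so the logarithm never makes the order worse than in [1]. Under the assumptions of [1], the algorithm also finds the exact solution.

**Corollary 3.5** (Exact solution under strong convexity; proven in Appendix D). *Let $\psi$ be $\gamma$-strongly convex, and put $R_0:=\sqrt{2\Delta_0/\gamma}$.*

1. *Algorithm 1, followed by one more subproblem, finds $\mathbf x^\star$ in $O(\Lambda D\ln(2+R_0/r))$ iterations.*
2. *A variant whose centers are Euclidean projections finds $\mathbf x^\star$ in $O(1+(R_0/r)^{2/3})$ iterations.*

The second part attains the order of Theorem 3.2 in [1] without advance knowledge of a step size.

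**Practical considerations** Working sets need not accumulate, since $\mathcal P$ stores only one half-space per cut. If some $\phi_i$ is infinite on the whole ball, we can skip (2). Projecting $\mathbf c$ onto the closure of $\operatorname{dom}\phi_i$ then supplies the direction in case 3 of Lemma 3.1.

Computing a center uses only $\mathcal K$ and the stored cuts, but we know no efficient procedure for the general $\rho$-center. A tractable substitute is the Steiner point
$$\mathbf s(\mathcal P):=\mathbb E\operatorname*{argmax}_{\mathbf v\in\mathcal P}\langle\mathbf g,\mathbf v\rangle,\qquad\mathbf g\sim\mathcal N(\mathbf 0,I).$$
It can be estimated by averaging solutions of linear maximization problems over $\mathcal P$.

**Proposition 3.6** (Steiner centers; proven in Appendix E). *Let $w(\mathcal K):=\mathbb E\max_{\mathbf v\in\mathcal K}\langle\mathbf g,\mathbf v\rangle$. If each center is replaced by a point within distance $\rho/2$ of $\mathbf s(\mathcal P)$, then the gap bound of Theorem 3.4 still holds. For a suitable $N$, each phase takes $O\big(1+(w(\mathcal K)\sqrt\Lambda/r)^{1/2}\big)$ iterations.*

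An $\ell_1$ ball of radius $R$ has $w(\mathcal K)\le R\sqrt{2\ln(2n)}$. Steiner centers therefore attain the exponent $1/2$ for the $\ell_1$ norm and the elastic net, up to logarithms.

**Relation to existing methods** The closest results are the following.

- *Working sets and ball oracles.* Property (1) comes from [1]. The bounds in [1–4] depend on the solution set through a Euclidean radius. Ball acceleration was extended to $\ell_p$ norms in [5]. Here the balls stay Euclidean, and the set $\mathcal K$ is arbitrary.
- *Level methods.* Target values and projection subproblems come from [6], and their combination with averaged iterates from [7].
- *Small domains.* Bullins, Guzmán, Martínez-Rubio and Molina [8] showed that a domain smaller than the Euclidean ball can speed up first-order methods. For Euclidean-Lipschitz objectives on the $\ell_1$ ball, they obtain the rate $1/T$ up to logarithms. Our results establish a corresponding effect for working sets.
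- *Potentials.* Defining a potential as a supremum over martingales is a known technique in online learning [9, 10]. The proof of Lemma 3.3 adapts Maurey's averaging method [11]. Proposition 3.6 uses the Steiner point argument from convex body chasing [12].

### 3.3 Lower bound

We prove the lower bound in a generous model. A deterministic *radius-$r$ method* knows $\psi$, $\Delta_0$ and $\mathbf y_0=\mathbf 0$. At iteration $t$ it names any point $\mathbf c_t$. It is then given, in full, every term that is not identically zero within distance $r$ of $\operatorname{span}(\mathbf c_1,\dots,\mathbf c_t)$. Its computation is unrestricted.

Algorithm 1 with $f_0=\psi$ is such a method. Up to their initialization, so are the algorithms of [1, 3] with regions of radius at most $r$, including their line searches.

We call $\psi$ *sign-invariant* if changing the signs of coordinates does not change its value. We normalize such a function so that $\psi(\mathbf 0)=\min\psi=0$.

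**Theorem 3.7** (Lower bound for each sign-invariant regularizer; proven in Appendix F). *Let $\psi$ be sign-invariant, let $\Delta_0>0$, and suppose that $\mathcal K=\{\psi\le\Delta_0\}$ is bounded. Define $D$ with $\mathbf x_0=\mathbf 0$, and let $T$ be an integer with $1\le T<D/11$. For every deterministic radius-$r$ method, there are hinge losses $\phi_1,\dots,\phi_{T+1}$ with $f(\mathbf 0)=\Delta_0$ such that the method's output $\mathbf y$ after $T$ iterations satisfies*
$$f(\mathbf y)-f(\mathbf x^\star)>\Delta_0/2.$$

For nonnegative terms and $D>11$, the minimax number of iterations needed to halve the gap thus lies between $D/11$ and $C\Lambda D$. The proof combines a resisting oracle [13] and a chain of offsets [4] with the vertex argument of Beck and Fiala [14].

## 4 Comparing rates for common regularizers

Take $\phi_i\ge0$, $f_0=\psi$ and $\mathbf y_0=\mathbf 0$. The table gives the order of the number of iterations needed to halve the gap.

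| Regularizer $\psi$ | Theorem 3.2 of [1] | This paper, $T^\star$ |
|---|---|---|
| $\frac\gamma2\sum_jj^{2\beta}x_j^2$, $\ \beta\ge0$ | $(\Delta_0/\gamma r^2)^{1/3}$ | $(\Delta_0/\gamma r^2)^{1/(3+2\beta)}$ |
| $\frac\gamma2\Vert\mathbf x\Vert^2+\lambda\Vert\mathbf x\Vert_1$ | $(\Delta_0/\gamma r^2)^{1/3}$ | $\min\{(\Delta_0/\gamma r^2)^{1/3},\ (\Delta_0/\lambda r)^{1/2}\}$ |
| $\lambda\Vert\mathbf x\Vert_p$, $\ 1\le p\le2$ | does not apply | $(\Delta_0/\lambda r)^{p/(p+1)}$ |

**Proposition 4.1** (Matching bounds; proven in Appendix G). *In each row, Algorithm 1 with a suitable $N$ halves the gap in $O(1+T^\star)$ iterations. Every deterministic radius-$r$ method needs $\Omega(\min\{n,T^\star\})$ iterations in the worst case, once this minimum exceeds a constant. All constants are absolute, except for a dependence on $\beta$ in the first row.*

The first two rows satisfy the assumptions of [1]. For the first with $\beta>0$, and for the second with $\lambda>0$, the improvement is polynomial in $1/r$ as $r\to0$. After a change of variables, the first row also describes a ridge penalty when the balls are measured in a metric with eigenvalues $j^{-2\beta}$, such as a data covariance with that decay.

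## 5 Discussion

The cost of a working set method depends on more than the strong convexity of the regularizer. For sign-invariant regularizers, the equation $\sigma_k\approx rk^{3/2}$ determines the deterministic cost of halving the gap up to a logarithm. The exponent $2/3$ is the case in which sparse approximation does not help.

Our upper bound holds without symmetry, but we have not shown that it is tight in that generality. We also leave open whether randomization helps and whether $\rho$-centers can be computed efficiently. As in [1], the theory controls the radius of each subproblem, and the number of terms that a ball meets depends on the data.

## References

[1] T. B. Johnson and C. Guestrin. Unified methods for exploiting piecewise linear structure in convex optimization. *NIPS*, 2016.

[2] T. B. Johnson and C. Guestrin. Blitz: A principled meta-algorithm for scaling sparse optimization. *ICML*, 2015.

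[3] T. B. Johnson and C. Guestrin. A fast, principled working set algorithm for exploiting piecewise linear structure in convex problems. arXiv:1807.08046, 2018.

[4] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.

[5] J. P. Contreras, C. Guzmán, and D. Martínez-Rubio. Non-Euclidean high-order smooth convex optimization. *COLT*, 2025.

[6] C. Lemaréchal, A. Nemirovskii, and Y. Nesterov. New variants of bundle methods. *Mathematical Programming*, 1995.

[7] G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Mathematical Programming*, 2015.

[8] B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.

[9] N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. *NIPS*, 2011.

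[10] D. J. Foster, A. Rakhlin, and K. Sridharan. Online learning: Sufficient statistics and the Burkholder method. *COLT*, 2018.

[11] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[12] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. *SODA*, 2020.

[13] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 1981.

[15] D. L. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1973.

## A Proof of Lemma 3.1

The feasible set of (2) is closed and convex. If $f(\mathbf v)\le\ell$, then $\mathbf u:=(1-\alpha)\mathbf y+\alpha\mathbf v$ belongs to it, by (1) and the convexity of $f$. This proves the first claim.

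In the second case, $\mathbf z$ lies in the ball. Hence $f(\mathbf z)=f'(\mathbf z)\le(1-\alpha)f(\mathbf y)+\alpha\ell$.

In the third case, the optimality condition for the projection gives $\langle\mathbf a,\mathbf u-\mathbf c\rangle\ge\|\mathbf z-\mathbf c\|>r$. Since $\mathbf u-\mathbf c=\alpha(\mathbf v-\mathbf x)$, the claim follows. ∎

## B Proof of Lemma 3.2

We use Burkholder's weak-type inequality [15]. For a real martingale $Y_0,\dots,Y_J$ with $[Y]:=\sum_{t\ge1}(Y_t-Y_{t-1})^2$, and for $s>0$,
$$\Pr\left([Y]>s^2\right)\le3\,\mathbb E|Y_J|/s.\tag{3}$$

Let $X$ be the martingale that defines the center $\mathbf x$, and let $X'$ be any martingale in $\mathcal P'$. Put $\mathbf d:=X'_0-\mathbf x$ and $b:=\langle\mathbf a,\mathbf d\rangle\ge\rho$.

The martingale $Y_t:=\langle\mathbf a,X'_t-\mathbf x\rangle$ is positive, so $\mathbb E|Y_J|=b$. By (3), the event $\mathbf a^\top[X']\mathbf a=[Y]\le36b^2$ has probability at least $1/2$. On this event, with $A:=\rho^2I+[X']$, the Cauchy–Schwarz inequality gives
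$$\mathbf d^\top A^{-1}\mathbf d\ge\frac{b^2}{\mathbf a^\top A\mathbf a}\ge\frac{b^2}{\rho^2+36b^2}\ge\frac1{37}.$$
By the matrix determinant lemma, adding $\mathbf d\mathbf d^\top/4$ to $A$ then increases $\ln\det A$ by at least $\ln(149/148)$.

Now build a martingale in $\mathcal P$. It starts at $\mathbf x+\mathbf d/2$, moves to $\mathbf x$ or $X'_0$ with equal probability, and then follows $X$ or $X'$ accordingly. Its quadratic variation is $\mathbf d\mathbf d^\top/4$ plus that of the chosen branch. Since $\ln\det$ is monotone,
$$\Gamma_\rho(\mathcal P)\ge\tfrac12\operatorname{val}_\rho(X)+\tfrac12\operatorname{val}_\rho(X')+\tfrac14\ln\tfrac{149}{148}.$$
Substituting $\operatorname{val}_\rho(X)\ge\Gamma_\rho(\mathcal P)-10^{-3}$ yields
$$\operatorname{val}_\rho(X')\le\Gamma_\rho(\mathcal P)+10^{-3}-\tfrac12\ln\tfrac{149}{148}\le\Gamma_\rho(\mathcal P)-\tfrac1{500}.$$
Taking the supremum over $X'$ completes the proof. ∎

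## C Proof of Lemma 3.3

We may assume $R>0$. Let $X$ be a martingale in $\mathcal K$, and let $Y^j$ be coordinate $j$ of $X-X_0$. Hadamard's inequality gives
$$\operatorname{val}_\rho(X)\le\sum_{j=1}^nG_j,\qquad G_j:=\mathbb E\ln\left(1+[Y^j]/\rho^2\right).\tag{4}$$
Define the convex function $H(s):=s^2$ for $|s|\le1$ and $H(s):=2|s|-1$ otherwise. Put $h_j:=\mathbb EH(Y^j_J/\rho)$.

**Step 1: bounding one coordinate.** We claim that
$$G_j\le16h_j\qquad\text{and}\qquad G_j\le16\Lambda\min\{1,h_j\}.\tag{5}$$

Split $Y^j_J$ into its parts on the events $\{|Y^j_J|>\rho\}$ and $\{|Y^j_J|\le\rho\}$. Let $U$ and $V$ be the martingales of conditional expectations of these two parts. Then
$$\mathbb E|U_J|\le\rho h_j,\qquad\mathbb E[V]\le\mathbb EV_J^2\le\rho^2h_j,\qquad[Y^j]\le2[U]+2[V].$$
Using $\ln(1+s+s')\le\ln(1+s)+s'$ and then (3), we obtain
$$G_j\le2h_j+\int_0^\infty\Pr\left([U]>s^2\rho^2\right)\frac{4s\,ds}{1+2s^2}\le2h_j+12h_j\int_0^\infty\frac{ds}{1+2s^2}\le16h_j.$$

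Also $\mathbb E[Y^j]=\mathbb E(Y^j_J)^2\le4R^2$. Jensen's inequality therefore gives $G_j\le\ln(1+4R^2/\rho^2)\le2\Lambda$. Together these bounds prove (5).

**Step 2: an inequality for independent sums.** For finitely many independent symmetric real random variables $\xi_i$,
$$\mathbb E\min\Big\{1,\Big(\sum_i\xi_i\Big)^2\Big\}\ge\frac1{96}\min\{1,s\},\qquad s:=\sum_i\mathbb E\min\{1,\xi_i^2\}.\tag{6}$$

To see this, condition on the magnitudes $|\xi_i|$ and let $Q:=\sum_i\xi_i^2$. The sum has conditional second moment $Q$ and fourth moment at most $3Q^2$. By the Paley–Zygmund inequality, its square is at least $Q/2$ with probability at least $1/12$. So the left side of (6) is at least $\frac1{24}\mathbb E\min\{1,Q\}$.

Next, $\frac12\min\{1,u\}\le1-e^{-u}\le\min\{1,u\}$ for $u\ge0$. With independence, this gives
$$\mathbb E\min\{1,Q\}\ge1-\prod_i\mathbb Ee^{-\xi_i^2}\ge1-e^{-s/2}\ge\tfrac14\min\{1,s\},$$
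which proves (6).

**Step 3: averaging copies.** Let $W$ be the difference of two independent copies of $X_J$. Its coordinates $W_j$ are symmetric and bounded by $2R$. By Jensen's inequality, $\mathbb EH(W_j/\rho)\ge h_j$.

Take $q:=\lceil2R/\rho\rceil$ independent copies of $W$, and form
$$Z:=\sum_{i=1}^qW^{(i)}/i.$$
For $|u|\le q$ we have $\sum_{i\le q}\min\{1,u^2/i^2\}\ge H(u)/4$. Indeed, the sum is at least $u^2$ if $|u|\le1$, and at least $\lfloor|u|\rfloor\ge|u|/2$ otherwise. Applying (6) to $\xi_i=W^{(i)}_j/(i\rho)$ therefore gives
$$\min\{1,h_j\}\le384\,\mathbb E\min\{1,Z_j^2/\rho^2\}.\tag{7}$$

By convexity of $\mathcal K$, every outcome of $Z$ has the form $\eta(\mathbf u-\mathbf v)$, where $\mathbf u,\mathbf v\in\mathcal K$ and $\eta=\sum_{i\le q}1/i\le\Lambda$. Delete the $k$ largest coordinates of $\mathbf u-\mathbf x_0$ and the $k$ largest coordinates of $\mathbf v-\mathbf x_0$. The rest of $Z$ has norm at most $2\Lambda\sigma_k$. Hence
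$$\sum_j\min\{1,Z_j^2/\rho^2\}\le2k+4\Lambda^2\sigma_k^2/\rho^2.$$
Combining this with (4), (5) and (7) proves the lemma. ∎

## D Proofs of Theorem 3.4 and Corollary 3.5

**Proof of Theorem 3.4.** Consider a phase that starts with a valid lower bound $L$ and gap $\Delta$. By Lemma 3.1, after $i$ updates of $\mathbf y$ we have
$$f(\mathbf y)-\ell\le(1-1/N)^i\Delta/2.$$
If the phase ends with $N$ updates, the new gap is at most $(\frac12+\frac1{2e})\Delta\le0.7\Delta$.

Otherwise it ends with $\mathcal P=\emptyset$. By Lemma 3.1, no point with $f\le\ell$ is ever removed from $\mathcal P$. Since $\mathbf x^\star\in\mathcal K$, it follows that $f(\mathbf x^\star)>\ell$. The new lower bound is therefore valid, and the new gap is at most $\Delta/2$.

At most $N$ iterations update $\mathbf y$, and at most one empties $\mathcal P$. By Lemma 3.2, each remaining iteration reduces the nonnegative quantity $\Gamma_\rho(\mathcal P)$ by at least $1/500$. This gives the bound on the length of a phase.

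For $N=\lceil\Lambda D\rceil$, apply Lemma 3.3 with $k=D$. Since
$$\frac{\Lambda^2\sigma_D^2}{\rho^2}\le\frac{\Lambda^2r^2D^3}{r^2\Lambda^2D^2}=D,$$
we obtain $\Gamma_\rho(\mathcal K)\le C\Lambda D$. ∎

**Proof of Corollary 3.5.** If the gap is $\Delta$, strong convexity gives $\|\mathbf y-\mathbf x^\star\|\le\sqrt{2\Delta/\gamma}$. Once this bound is at most $r$, minimizing $f'$ over the ball of radius $r$ around $\mathbf y$ returns $\mathbf x^\star$. That happens after $O(\ln(2+R_0/r))$ phases, which proves the first part.

For the second part, note that the gap bound above used only that $\mathcal K$ contains $\mathbf x^\star$. Suppose a phase starts at $\bar{\mathbf y}$ with gap $\Delta$, and let $\bar R:=\sqrt{2\Delta/\gamma}>r$. Replace $\mathcal K$ by the ball of radius $\bar R$ around $\bar{\mathbf y}$, and take $N=\lceil(\bar R/r)^{2/3}\rceil$. As the center, use the projection of $\bar{\mathbf y}$ onto $\mathcal P$.

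Let $\mathbf x$ and $\mathbf x'$ be the centers before and after a cut that leaves $\mathcal P$ nonempty. The projection inequality gives
$$\|\mathbf x'-\bar{\mathbf y}\|^2\ge\|\mathbf x-\bar{\mathbf y}\|^2+\|\mathbf x'-\mathbf x\|^2\ge\|\mathbf x-\bar{\mathbf y}\|^2+\rho^2.$$
There are thus at most $\bar R^2/\rho^2\le N$ such cuts. The phase takes at most $2N+1\le5(\bar R/r)^{2/3}$ iterations. These bounds decrease geometrically from phase to phase, so their sum is $O((R_0/r)^{2/3})$. ∎

## E Proof of Proposition 3.6

The gap bound does not depend on the choice of centers, so we only need to count cuts.

Let $h_{\mathcal P}$ be the support function of $\mathcal P$, so that $w(\mathcal P)=\mathbb Eh_{\mathcal P}(\mathbf g)\ge0$. Gaussian integration by parts gives $\mathbf s(\mathcal P)=\mathbb E[\mathbf g\,h_{\mathcal P}(\mathbf g)]$, and this point lies in $\mathcal P$.

Suppose a cut leaves a nonempty set $\mathcal P'$. Then
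$$\langle\mathbf a,\mathbf s(\mathcal P')-\mathbf s(\mathcal P)\rangle\ge\rho':=\rho/2,$$
and in particular $\rho'\le2R$. The function $F:=h_{\mathcal P}-h_{\mathcal P'}$ is nonnegative and $2R$-Lipschitz. Let $\mu:=\mathbb EF(\mathbf g)=w(\mathcal P)-w(\mathcal P')$. By the Gaussian Poincaré inequality, $(\mathbb EF^2)^{1/2}\le\mu+2R$.

Put $\xi:=\langle\mathbf a,\mathbf g\rangle$. For $t\ge0$ we have $\mathbb E(|\xi|-t)_+^2\le e^{-t^2/2}$, so
$$\rho'\le\mathbb E[|\xi|F]\le t\mu+e^{-t^2/4}(\mu+2R).$$
Choosing $t=2\sqrt{\ln(4R/\rho')}$ gives $\rho'/2\le(t+\frac12)\mu$. Since $\rho'\ge r/2$, we have $t\le C\sqrt\Lambda$, and hence $\mu\ge\rho/(C\sqrt\Lambda)$.

A phase therefore has at most $N+1+C\sqrt\Lambda\,w(\mathcal K)/(rN)$ iterations. Take $N=1+\lfloor(w(\mathcal K)\sqrt\Lambda/r)^{1/2}\rfloor$. ∎

## F Proof of Theorem 3.7

Put $\rho:=6rT$. Since $11T<D$,
$$\sigma_{2T+1}\ge\sigma_{11T}>r(11T)^{3/2}\ge4\rho\sqrt{T+1}.$$
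Hence there is $\mathbf b\in\mathcal K/4$ with $\sigma_{2T+1}(\mathbf b)\ge\rho\sqrt{T+1}$. By sign invariance and convexity, $\psi\le\Delta_0/4$ on the box
$$\mathcal B:=\{\mathbf x:|x_j|\le|b_j|\text{ for all }j\}.$$

**Choosing directions.** Treat the method's output as an additional point $\mathbf c_{T+1}$. After $\mathbf c_t$ is named, we choose a vector $\mathbf u_t$ of norm $\rho$ that is orthogonal to
$$\mathcal F_t:=\operatorname{span}(\mathbf c_1,\dots,\mathbf c_t,\mathbf u_1,\dots,\mathbf u_{t-1}).$$
We do so while keeping $\mathbf v_t:=\mathbf u_1+\dots+\mathbf u_t$ in $\mathcal B$, starting from $\mathbf v_0=\mathbf 0$.

Let $\mathbf w$ be a vertex of the nonempty polytope $\mathcal B\cap(\mathbf v_{t-1}+\mathcal F_t^\perp)$. At most $\dim\mathcal F_t\le2T+1$ coordinates satisfy $|w_j|<|b_j|$. Otherwise some nonzero vector of $\mathcal F_t^\perp$ would be supported on those coordinates, and $\mathbf w$ would not be a vertex. Therefore
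$$\|\mathbf w\|^2\ge\sigma_{2T+1}(\mathbf b)^2\ge(T+1)\rho^2.$$
Because $\mathbf v_{t-1}\in\mathcal F_t$ and $t\le T+1$,
$$\|\mathbf w-\mathbf v_{t-1}\|^2=\|\mathbf w\|^2-(t-1)\rho^2\ge\rho^2.$$
We may thus take $\mathbf u_t$ to be the step of length $\rho$ from $\mathbf v_{t-1}$ toward $\mathbf w$.

**Defining the losses.** Let $g_t(\mathbf x):=\langle\mathbf u_t,\mathbf x\rangle/\rho^2$ and $\delta:=\sqrt2\,r/\rho$. Define
$$\phi_1:=\Delta_0(1-g_1)_+,\qquad\phi_{s+1}:=\Delta_0(g_s-g_{s+1}-\delta)_+\quad(s=1,\dots,T).$$
Then $f(\mathbf 0)=\Delta_0$.

At iteration $t$, the terms $\phi_1,\dots,\phi_t$ are already determined. For $s\ge t$, the function $g_s-g_{s+1}$ vanishes on $\operatorname{span}(\mathbf c_1,\dots,\mathbf c_t)$, and its gradient has norm $\sqrt2/\rho$. So $\phi_{s+1}$ is zero within distance $r$ of that span, whatever the later choices are. The answer at iteration $t$ therefore depends only on $\mathbf u_1,\dots,\mathbf u_t$ and the named points, and it is consistent with the final instance.

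**Comparing values.** Every $g_t$ equals $1$ at $\mathbf v_{T+1}$, so $f(\mathbf x^\star)\le\psi(\mathbf v_{T+1})\le\Delta_0/4$.

At the output $\mathbf y$ we have $g_{T+1}(\mathbf y)=0$. Bounding each hinge below by its argument and summing gives
$$f(\mathbf y)\ge\Delta_0(1-T\delta)=\Delta_0(1-\sqrt2/6)>\tfrac34\Delta_0.\qquad∎$$

## G Proof of Proposition 4.1

By Theorem 3.4, each upper bound follows once $\Gamma_{rN}(\mathcal K)=O(N)$ for $N=\lceil T^\star\rceil$. By Theorem 3.7, each lower bound follows once $D=\Omega(\min\{n,T^\star\})$.

For the latter, suppose $2k\le n$ and $\mathcal K$ contains a vector whose first $2k$ entries equal $s$ and whose other entries vanish. Then $\sigma_k\ge s\sqrt k$. Since $\sigma_k/k^{3/2}$ is nonincreasing,
$$s>rk\quad\Longrightarrow\quad D>k.\tag{8}$$

**Quadratics.** Here $\mathcal K=\{\mathbf x:\sum_jj^{2\beta}x_j^2\le R^2\}$ with $R^2=2\Delta_0/\gamma$. For a martingale in $\mathcal K$, the variances $s_j^2:=\mathbb E[Y^j]$ satisfy $\sum_jj^{2\beta}s_j^2\le R^2$.

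For all $u\ge0$ and $\theta>0$ we have $\ln(1+u)\le(\ln\frac1\theta)_++\theta u$. Apply this in (4) with $\theta=(j/N)^{2\beta}$, and use $\sum_{j\le N}\ln(N/j)\le N$.This gives
$$\Gamma_{rN}(\mathcal K)\le2\beta N+\frac{R^2}{r^2N^{2+2\beta}}=O(N).$$
For the lower bound, use (8) with $s=R(2k)^{-\beta-1/2}$.

**The $\ell_p$ norm.** Here $\mathcal K$ is the $\ell_p$ ball of radius $R=\Delta_0/\lambda$. Since $H(u)\le2|u|^p$ and $\|X_J-X_0\|_p\le2R$, inequalities (4) and (5) give
$$\Gamma_{rN}(\mathcal K)\le32\left(\frac{2R}{rN}\right)^p=O(N).$$
For the lower bound, use (8) with $s=R(2k)^{-1/p}$.

**The elastic net.** The set $\mathcal K$ lies in the Euclidean ball of radius $\sqrt{2\Delta_0/\gamma}$ and in the $\ell_1$ ball of radius $\Delta_0/\lambda$. Capacity is monotone under inclusion, so the preceding cases with $\beta=0$ and $p=1$ give the upper bound. For the lower bound, use (8) with
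$$s=\min\left\{\sqrt{\frac{\Delta_0}{2\gamma k}},\ \frac{\Delta_0}{4\lambda k}\right\}.\qquad∎$$
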